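# Differentially Private Empirical Risk Minimization: Instance-Optimal Error under Pure Privacy in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Bassily, Smith and Thakurta showed that a sum of convex Lipschitz losses in $p$ dimensions can be minimized under pure $\epsilon$-differential privacy with excess risk $O(p/\epsilon)$, and that this is optimal on the worst data set. We strengthen their theorem to near-optimality on *every* data set.

Our algorithm runs in expected polynomial time and keeps their worst-case bound. On each input with $\tilde\Omega(p/\epsilon)$ records, it also matches the best private algorithm that is told the input in advance up to $\tilde O(p/\epsilon)$ records. The match is up to polylogarithmic factors and an inverse-polynomial additive term. We assume no smoothness or growth condition, and the neighborhood cannot be made smaller by more than a polylogarithmic factor.

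For the Euclidean median this gives the tight rate $\tilde\Theta(1/\epsilon+p^2/(n\epsilon^2))$ in place of $p/\epsilon$. Methods based on adding isotropic noise, including noisy gradient descent and iterated output perturbation, cannot go below $\sqrt p/\epsilon$ on this problem. Our algorithm instead samples random linear measurements of the solution, in blocks of doubling dimension. It is also instance-optimal throughout the range between pure and approximate privacy.

## 1 Introduction

The worst-case cost of privacy in convex empirical risk minimization (ERM) was determined by Bassily, Smith and Thakurta [BST14]. This paper determines the cost on each individual data set, up to logarithmic factors, and attains it with one algorithm.

**Problem formulation.** We are given a compact convex set $\mathcal C\subset\mathbb R^p$ and a data set $\mathcal D$ of $n$ records. We identify the $i$-th record with its loss $\ell_i$, a convex Lipschitz function on $\mathbb R^p$. Losses defined only on $\mathcal C$ can be extended [BST14, Lemma 6.3]. The goal is to output $\theta\in\mathcal C$ with small *excess risk*
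$$\mathsf R(\theta;\mathcal D)=\mathcal L(\theta;\mathcal D)-\min_{\mathcal C}\mathcal L(\cdot\,;\mathcal D),\qquad \mathcal L(\theta;\mathcal D)=\sum_{i=1}^n\ell_i(\theta).$$

**Motivation.** The hard instances of [BST14] are linear losses on a ball, whose near-optimal points spread out in all $p$ directions. Many objectives look quite different. For the Euclidean median, a running example of that paper, the near-optimal points always lie close to a line. The line depends on the data, so it is itself private. We would like to pay for one dimension in such a case, without knowing in advance that the structure is present.

**Differential privacy.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private [DMNS06, DKM+06] if $\Pr[\mathcal A(\mathcal D)\in E]\le e^\epsilon\Pr[\mathcal A(\mathcal D')\in E]+\delta$ for every event $E$ whenever $\mathcal D$ and $\mathcal D'$ differ in one record. Our main interest is *pure* privacy, $\delta=0$.

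Following Asi and Duchi [AD20], we measure the difficulty of a data set by its *local minimax risk*
$$\mathsf{Opt}_k(\mathcal D)=\inf_{\mathcal A}\ \sup_{\mathcal D'}\ \mathbb E\,\mathsf R(\mathcal A(\mathcal D');\mathcal D').$$
The infimum is over all $(\epsilon,\delta)$-private algorithms, including those designed with $\mathcal D$ in hand. The supremum is over data sets obtained by replacing at most $k$ records of $\mathcal D$ with other convex losses obeying the same Lipschitz bound.

**Setting parameters.** We rescale so that the losses are $1$-Lipschitz and $\mathcal C$ has diameter at most $1$. Throughout, $0<\epsilon\le1$ and $0\le\delta\le\epsilon^2/(10p)$. Put
$$\phi(x)=\min\bigl\{x,\sqrt{x\ln(1/\delta)}\bigr\},$$
so that $\phi(x)=x$ under pure privacy. The optimal worst-case excess risk is $\Theta(\phi(p)/\epsilon)$ when this is below $n$ [BST14, SU16, GLL22]. We fix a tolerance $\eta\in(0,1]$ and set $T=\lceil\log_2(8np/\eta)\rceil$. The notation $\tilde O$ hides powers of $T$. The letters $C$ and $c$ denote positive universal constants that may change between occurrences.

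| Problem | Upper bound of [BST14] | This work (tight up to logarithms) |
|---|---|---|
| Worst case | $p/\epsilon$ | $p/\epsilon$, with no logarithm lost |
| A given data set $\mathcal D$ | $p/\epsilon$ | $\mathsf{Opt}_k(\mathcal D)$, with $k=\tilde O(p/\epsilon)$ |
| Euclidean median | $p/\epsilon$ | $1/\epsilon+p^2/(n\epsilon^2)$ |

*Table 1: Excess risk under pure privacy for $n\ge k$, omitting the additive tolerance $\eta$.*

### 1.1 Contributions

**Theorem 1.1 (Main theorem).** *Let $k=\lceil CT^8\phi(p)/\epsilon\rceil$ and $n\ge k$. There is an $(\epsilon,\delta)$-differentially private algorithm, running in expected polynomial time, whose output satisfies, on every data set $\mathcal D$,*
$$\mathbb E\,\mathsf R(\theta^{priv};\mathcal D)\le\min\Bigl\{\frac{C\phi(p)}{\epsilon},\ \ CT^{18}\,\mathsf{Opt}_k(\mathcal D)+\eta\Bigr\}.$$

Running time is measured in the model of [BST14, Section 3.2], where minimizing a convex function over a convex set is an available operation. We have not optimized the polynomial or the powers of $T$. For $\delta=0$ there is a second comparison with a smaller loss: up to $\eta$, our risk is at most the local minimax risk at privacy level $\epsilon/(CT^3)$ (Section 4.1).

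**The complexity of a data set.** Let $K_\alpha(\mathcal D)=\{\theta\in\mathcal C:\mathsf R(\theta;\mathcal D)\le\alpha\}$. For a compact convex set $K$ and a standard Gaussian vector $\gamma$, define
$$w_K(r)=\mathbb E\sup\{\langle\gamma,v\rangle: v\in K-K,\ \|v\|\le r\},\qquad 
\Phi(K)=\sup_{r>0}\ r\,\phi\Bigl(\frac{w_K(r)^2}{r^2}\Bigr).$$
The ratio $w_K(r)^2/r^2$ is an effective dimension of $K$ at scale $r$. Under pure privacy, $\Phi(K)$ is thus the largest product of a scale and the dimension at that scale. Both our upper and our lower bounds are governed by the equation $\Phi(K_\alpha(\mathcal D))=\epsilon\alpha$.

**Exponential sampling of sketches.** The error of the exponential mechanism is a dimension times a diameter, divided by $\epsilon$. We apply the mechanism to a random sketch $A\theta$, scoring each value by the best $\theta$ consistent with it. Only the dimension of the sketch is charged. Fixing the sketch cuts the near-optimal set down to a section of smaller diameter, and we continue with a sketch of twice the dimension.

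**Localization.** The diameters of these sections are private, so they cannot be used to calibrate the mechanism. We calibrate every sketch to a public ball, and halve the ball after each pass through the sketches. The later sketches of a pass may then be far too noisy to give small risk. The main step of the proof shows that they still locate the center of the next ball well enough. Their error is never charged to the output.

**Lower bounds.** Whenever $\Phi(K_\alpha)$ is large, some projection of $K_\alpha$ contains a large ball. We plant a hard instance in that ball by changing few records. We also show that under pure privacy, isotropic noise addition misses the guarantee of Theorem 1.1 by a factor $\tilde\Omega(\sqrt p)$.

### 1.2 Other Related Work

The closest earlier work is by Asi and Duchi [AD20] and Asi, Levy and Duchi [ALD21]. The inverse sensitivity mechanism of [AD20] is nearly instance-optimal for real-valued statistics. The algorithms of [ALD21] adapt to an unknown growth condition that holds in every direction. Their pure-privacy rates are powers of $p/(n\epsilon)$, optimal over each growth class, and a single flat direction removes the gain. We know of no published algorithm that attains the local minimax risk of general convex ERM under pure privacy without losing a power of $p$.

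Other work exploits particular structure. Under approximate privacy this includes the geometry of $\mathcal C$ [TTZ14] and gradients concentrated near a subspace [LLH+22]. Kasiviswanathan and Jin [KJ16] use random projections for generalized linear losses, with bounds on the total excess risk that grow polynomially in $n$. The median algorithms of [HSU24, KLTY25] replace the diameter by the spread of the data, but retain a polynomial factor in $p$. Faster algorithms for the worst-case rates appear in [KLL21, CJJ+23, LWMW25].

Several of our ingredients are borrowed:

- Localization comes from [BST14], and its iterated form from [FKT20, ALD21].
- Privately fixing coordinates while optimizing over the remaining ones is used in [BMNS19, AAS26].
- Volumes of projections and recursion over dyadic dimensions go back to Hardt and Talwar [HT10]. Nikolov [Nik23] uses random projections for pure-private query release.
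- Regularizing the exponential mechanism [MT07] to obtain approximate privacy is due to [MASN16, GLL22, GTU23]. Our use of the Prékopa–Leindler inequality follows the method of [BL00].

### 1.3 Additional Definitions

All norms are Euclidean unless marked, $\|A\|$ is the operator norm, and $B(x,r)$ is a closed ball. The function $\phi$ is strictly increasing, equals the identity on $[0,1]$, and satisfies
$$\sqrt s\,\phi(x)\le\phi(sx)\le s\,\phi(x)\qquad(s\ge1).\tag{1}$$
The functional $\Phi$ is monotone under inclusion. At $r=\operatorname{diam}K$ we have $w_K(r)\ge r\sqrt{2/\pi}$, and hence
$$\operatorname{diam}K\le2\Phi(K).\tag{2}$$
If $K\subseteq\mathcal C$ lies within distance $h$ of a $q$-dimensional affine subspace, then $w_K(r)\le\sqrt q\min\{r,1\}+\sqrt p\min\{r,2h\}$. By (1),
$$\Phi(K)\le4\max\{\phi(q),\,2h\,\phi(p)\}.\tag{3}$$

The Rényi divergence of order $a$ is $D_a(\pi\|\pi')=\frac1{a-1}\ln\int\pi^a\pi'^{\,1-a}$. It is at most $D_\infty$, the largest log-ratio of the densities. Bounds on $D_a$ add under adaptive composition, and a bound $\epsilon_0$ for all neighbors implies $(\epsilon_0+\frac{\ln(1/\delta)}{a-1},\delta)$-privacy [Mir17]. We fix $a=1+2\ln(1/\delta)/\epsilon$, with $a=\infty$ when $\delta=0$. A total divergence of $\epsilon/2$ therefore suffices.

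### 1.4 Organization of this Paper

Section 2 analyzes one sampling step, and Section 3 gives the full algorithm. Section 4 proves the lower bounds and Theorem 1.1. Section 5 treats the median. The appendices prove two lemmas used in Section 4.

## 2 Exponential Sampling of a Sketch

We use the following sampler, which is built on the grid walk of Applegate and Kannan.

**Lemma 2.1 ([BST14, Lemma 6.1]).** *Let $f$ be convex and $M$-Lipschitz on a cube in $\mathbb R^d$ of side $s$, and let $\xi\in(0,1)$. With time and evaluations of $f$ polynomial in $d$, $Ms$ and $1/\xi$, one can sample from a density that is everywhere within a factor $e^{\pm\xi}$ of the density proportional to $e^{-f}$ on the cube.*

> **Algorithm 1: $\mathcal A_{\sf sketch}$**
>
> **Input:** $H=\mathcal L(\cdot\,;\mathcal D)+h$, where $h:\mathbb R^p\to\mathbb R$ is public and convex; $\mathcal C'=\mathcal C\cap B(\bar\theta,\rho)$ with $\bar\theta\in\mathcal C$; a nonzero $d\times p$ matrix $A$; a weight $\Lambda>0$; a budget $\epsilon'\le\epsilon/2$.
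>
> 1. Set $\beta=\dfrac{\epsilon'd}{8\rho\,\phi(d)}$ and $\lambda=\dfrac{\phi(d)}{\epsilon'\rho}$.
> 2. Define $\Psi(\theta,y)=H(\theta)+\frac\lambda2\|\theta-\bar\theta\|^2+\Lambda\|A\theta-y\|$ and $G(y)=\min_{\theta\in\mathcal C'}\Psi(\theta,y)$.
> 3. Let $Q$ be the cube with center $A\bar\theta$ and side $2\rho\|A\|$.
> 4. Output $y\in Q$ drawn by Lemma 2.1 with $f=\beta G$ and $\xi=\epsilon'/6$.

The function $G$ is $\Lambda$-Lipschitz. It is convex because $\Psi$ is jointly convex. The cube $Q$ contains $A\mathcal C'$.

**Lemma 2.2 (Privacy guarantee).** *On neighboring data sets, the outputs of $\mathcal A_{\sf sketch}$ satisfy $D_a\le\epsilon'$.*

*Proof.* Let the neighboring objective be $H+g$, where $g$ is $2$-Lipschitz, and let $G'$ be its score. Write $\pi=e^{-\beta G}/Z$ and $\pi'=e^{-\beta G'}/Z'$ for the exact densities on $Q$. Since $a\ge2$, approximate sampling adds at most $\frac{2a-1}{a-1}\xi\le\epsilon'/2$ to the divergence. It remains to show that $D_a(\pi\|\pi')\le\epsilon'/2$.

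Suppose $d\le\ln(1/\delta)$, which always holds under pure privacy. For every $y$, the difference $G'(y)-G(y)$ lies between $\min_{\mathcal C'}g$ and $\max_{\mathcal C'}g$. This interval has length at most $4\rho$, so $D_\infty(\pi\|\pi')\le4\rho\beta=\epsilon'/2$.

Now suppose $d>\ln(1/\delta)$. Put $\tau=1/a$ and $W=aG-(a-1)G'$. Given $y,y'\in Q$, let $\theta$ attain $G(y)$, let $\theta'$ attain $G'(y')$, and put $\bar y=\tau y+(1-\tau)y'$. Using $G'(y)\le G(y)+g(\theta)$ and then the quadratic term of $\Psi$,
$$\begin{aligned}
\tau W(y)+(1-\tau)G'(y')&\ge\tau\Psi(\theta,y)+(1-\tau)\Psi(\theta',y')+(1-\tau)\bigl(g(\theta')-g(\theta)\bigr)\\
&\ge G(\bar y)+(1-\tau)\Bigl(\tfrac{\lambda\tau}2\|\theta-\theta'\|^2-2\|\theta-\theta'\|\Bigr)\\
&\ge G(\bar y)-2(a-1)/\lambda .
\end{aligned}$$
The Prékopa–Leindler inequality gives
$$Z\ge e^{-2\beta(a-1)/\lambda}\Bigl(\int_Qe^{-\beta W}\Bigr)^{1/a}Z'^{\,1-1/a}.$$
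Since $\int\pi^a\pi'^{\,1-a}=Z^{-a}Z'^{\,a-1}\int_Qe^{-\beta W}$, we conclude that
$$D_a(\pi\|\pi')\le\frac{2a\beta}{\lambda}=\frac{a\epsilon'^2}{4\ln(1/\delta)}\le\frac{3\epsilon'^2}{4\epsilon}\le\frac{\epsilon'}2.\qquad\square$$

**Lemma 2.3 (Utility guarantee).** *Let $y$ be the output, and let*
$$X=\min_{\theta\in\mathcal C'}\bigl(H(\theta)+\Lambda\|A\theta-y\|\bigr)-\min_{\mathcal C'}H.$$
*Then $\mathbb EX\le17\rho\,\phi(d)/\epsilon'$, and $\Pr[X>17\rho(\phi(d)+u)/\epsilon']\le e^{-u}$ for every $u>0$.*

*Proof.* Let $y^*$ minimize $G$ on $Q$, and put $V=\frac\beta2(G-G(y^*))$. Convexity gives $2V(\frac{y+y^*}2)\le V(y)$. A change of variables then gives $\int_Qe^{-2V}\ge2^{-d}\int_Qe^{-V}$, that is, $\mathbb E_\pi e^V\le2^d$. For the actual output, $\mathbb Ee^V\le e^\xi2^d\le e^d$. Hence $\mathbb EV\le d$ and $\Pr[V>d+u]\le e^{-u}$.

Because $A\mathcal C'\subseteq Q$, we have $G(y^*)\le\min_{\mathcal C'}H+\lambda\rho^2/2$. Therefore
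$$X\le G(y)-G(y^*)+\frac{\lambda\rho^2}2=\frac{\rho\,\phi(d)}{\epsilon'}\Bigl(\frac{16V(y)}d+\frac12\Bigr).$$
Both claims follow, using $\phi(d)\le d$. $\square$

## 3 Localization and Instance-Optimal Private Optimization

Let $m_j=96T\cdot2^{j-1}$, and let $J$ be the least $j\ge1$ with $m_j\ge p$. Note that $J\le T$. For $1\le t\le T$ and $1\le j\le J$, set
$$\epsilon_{t,j}=\frac\epsilon2\Bigl(\frac1{2T}+\frac{2^{-t/2}}5\Bigr)\Bigl(\frac1{2J}+\frac{2^{-(J+1-j)/4}}{11}\Bigr).$$
These budgets sum to at most $\epsilon/2$, and each is at least $\epsilon/(8T^2)$. The geometric terms serve only to keep logarithms out of the worst-case bound. Finally, set $s_0=0$,
$$s_j=\frac{136T^2}\epsilon\sum_{i=1}^j\bigl(\phi(m_i)+3T\bigr),\qquad\Lambda=\max\{n,\,24Js_J\}.$$

> **Algorithm 2: $\mathcal A_{\sf sketch\text{-}loc}$**
>
> 1. For $j<J$, draw an $m_j\times p$ matrix $A_j$ with independent standard Gaussian entries. Let $A_J=I_p$. Choose any $\theta_0\in\mathcal C$.
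> 2. For $t=1,\dots,T$:
>    - Set $\rho_t=2^{1-t}$, $\ \mathcal C_t=\mathcal C\cap B(\theta_{t-1},\rho_t)$ and $H_0=\mathcal L(\cdot\,;\mathcal D)$.
>    - For $j=1,\dots,J$, draw $y_j=\mathcal A_{\sf sketch}(H_{j-1},\mathcal C_t,A_j,\Lambda,\epsilon_{t,j})$ and set $H_j(\theta)=H_{j-1}(\theta)+\Lambda\|A_j\theta-y_j\|$.
>    - Let $\theta_t$ be the projection of $y_J$ onto $\mathcal C_t$.
> 3. Output $\theta^{priv}=\theta_T$.

**Theorem 3.1 (Privacy guarantee and running time).** *Algorithm 2 is $(\epsilon,\delta)$-differentially private. Its expected running time is polynomial in $n$, $p$, $1/\epsilon$ and $T$.*

*Proof.* In each call, the center and the penalty terms are functions of earlier outputs and of data-independent randomness. Lemma 2.2 and composition bound the total divergence by $\epsilon/2$.

There are $TJ$ calls to the sampler. In each, the Lipschitz constant times the side of the cube is $2\beta\Lambda\rho_t\|A_j\|\le p\Lambda\|A_j\|$. Every fixed moment of $\|A_j\|$ is polynomial in $p$. $\square$

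**Theorem 3.2 (Utility guarantee).** *Let $\kappa_0=C_0T^3$ for a sufficiently large universal constant $C_0$. On every data set $\mathcal D$:*

1. *$\mathbb E\,\mathsf R(\theta^{priv};\mathcal D)\le C\phi(p)/\epsilon$.*
2. *$\mathbb E\,\mathsf R(\theta^{priv};\mathcal D)\le\alpha+\eta$ for every $\alpha>0$ such that $\kappa_0\,\Phi(K_\alpha(\mathcal D))\le\epsilon\alpha$.*

*Proof.* We drop $\mathcal D$ from the notation. Let $\mu_t=\min_{\mathcal C_t}\mathsf R$. Since $\mathcal C_1=\mathcal C$, we have $\mu_1=0$. Within round $t$, let $z_j$ minimize $H_j$ over $\mathcal C_t$, for $0\le j\le J$. Let $X_{t,j}$ be the quantity of Lemma 2.3 for the $j$-th call. Telescoping gives
$$\mathsf R(z_j)+\Lambda\sum_{i\le j}\|A_iz_j-y_i\|=\mu_t+\sum_{i\le j}X_{t,i}.\tag{4}$$
Also $\|\theta_t-z_J\|\le\|y_J-z_J\|$, because $z_J\in\mathcal C_t$.

**Part 1.** The function $\mathsf R$ is $n$-Lipschitz and $\Lambda\ge n$. So (4) gives $\mathsf R(\theta_t)\le\mu_t+\sum_jX_{t,j}$. Moreover $\mu_{t+1}\le\mathsf R(\theta_t)$. The number $d_j$ of rows of $A_j$ satisfies $\phi(d_j)\le2^{-(J-1-j)/2}\phi(p)$, by (1). Lemma 2.3 now gives
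$$\mathbb E\,\mathsf R(\theta_T)\le\sum_{t,j}\frac{17\rho_t\,\phi(d_j)}{\epsilon_{t,j}}\le\frac{C\phi(p)}\epsilon\sum_{t,j}2^{-t/2}\,2^{-(J-j)/4}\le\frac{C\phi(p)}\epsilon .$$

**Part 2.** Write $K=K_\alpha$ and $\Phi=\Phi(K)$. Define
$$r_1=2\Phi,\qquad r_j=\frac{\Phi}{\phi(m_j/32)}\quad(2\le j\le J),\qquad R_j=\sum_{i=j}^Jr_i,\qquad R_{J+1}=0.$$
By (1), $\phi(m_j)$ grows by a factor of at least $\sqrt2$ at each step. Thus $R_1\le C\Phi$, and $R_j\le C\Phi/\phi(m_j)$ for $j\ge2$. Likewise $s_j\le CT^2(\phi(m_j)+Tj)/\epsilon$. For $C_0$ large enough,
$$\sum_{j=1}^Js_jR_j\le\frac{CT^2\Phi}\epsilon\Bigl(T+\sum_{j=2}^J\bigl(1+Tj2^{-j/2}\bigr)\Bigr)\le\frac{CT^3\Phi}\epsilon\le\frac\alpha8.\tag{5}$$

**Claim 3.3.** *With probability at least $1-2^{-T}$, both of the following hold.*

- *(a) $\sum_{i\le j}X_{t,i}\le\rho_ts_j$ for all $t$ and $j$.*
- *(b) $\|v\|\le\max\{r_j,\|A_{j-1}v\|\}$ for all $2\le j\le J$ and all $v\in K-K$.*

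*Proof.* By Lemma 2.3 with $u=3T$, part (a) fails with probability at most $TJe^{-3T}$.

For (b) we use Gordon's theorem [Gor88], in the form of [Tro15, Proposition 3.3]. For a set $S$ of unit vectors and an $m\times p$ standard Gaussian matrix $A$, with probability at least $1-e^{-u^2/2}$,
$$\inf_{v\in S}\|Av\|\ge\sqrt{m-1}-\mathbb E\sup_{v\in S}\langle\gamma,v\rangle-u.$$
We may assume $\Phi>0$, since otherwise $K$ is a point. Take $m=m_{j-1}$ and $S=\{v/r_j:v\in K-K,\ \|v\|=r_j\}$. The definitions of $\Phi$ and $r_j$ give $w_K(r_j)^2/r_j^2\le m_j/32=m/16$.

With $u=\sqrt m/4$, we get $\|A_{j-1}v\|\ge\sqrt{m-1}-\sqrt m/2\ge1$ on $S$, except with probability $e^{-m/32}\le e^{-3T}$. Every $v\in K-K$ with $\|v\|\ge r_j$ has $v/\|v\|\in S$, so (b) follows for this $j$. The total failure probability is at most $2T^2e^{-3T}\le2^{-T}$. $\square$

Assume (a) and (b) from now on. Let $j(t)$ be the least $j\in\{0,\dots,J\}$ with $R_{j+1}\le\rho_t/4$. The next claim says that only the first $j(t)$ sketches of round $t$ contribute to the error.

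**Claim 3.4.** *If $t<T$ and $\mu_t\le\alpha$, then $\mu_{t+1}\le\mu_t+\rho_ts_{j(t)}$.*

*Proof.* Write $\rho=\rho_t$. From (4), (a) and $\mathsf R(z_j)\ge\mu_t$ we get
$$\mathsf R(z_j)\le\mu_t+\rho s_j,\qquad\|A_iz_j-y_i\|\le\rho s_j/\Lambda\quad(i\le j).\tag{6}$$
Fix $j\ge1$ and put $\sigma=1+\rho s_j/\alpha$. Both $z_{j-1}$ and $z_j$ have excess risk at most $\sigma\alpha$. By convexity, contracting them toward a minimizer of $\mathsf R$ by the factor $\sigma$ puts them in $K$. Hence $(z_j-z_{j-1})/\sigma\in K-K$.

For $j\ge2$, (6) also gives $\|A_{j-1}(z_j-z_{j-1})\|\le2\rho s_j/\Lambda$. Using (b) for $j\ge2$ and (2) for $j=1$, we obtain
$$\|z_j-z_{j-1}\|\le r_j+\frac{\rho\,s_jr_j}\alpha+\frac{2\rho s_J}\Lambda .$$
Sum over $j>j(t)$ and add $\|\theta_t-z_J\|\le\rho s_J/\Lambda$. By (5) and the choice of $\Lambda$,
$$\|\theta_t-z_{j(t)}\|\le R_{j(t)+1}+\frac\rho\alpha\sum_js_jr_j+\frac{(2J+1)\rho s_J}\Lambda\le\frac\rho4+\frac\rho8+\frac\rho8=\rho_{t+1}.$$
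Thus $z_{j(t)}\in\mathcal C_{t+1}$, and (6) bounds its excess risk as claimed. $\square$

If $j(t)=j\ge1$, then $\rho_t<4R_j$. The radii of all such rounds therefore sum to at most $8R_j$. By (5),
$$\sum_t\rho_ts_{j(t)}\le8\sum_js_jR_j\le\alpha.$$
Induction with Claim 3.4 gives $\mu_t\le\alpha$ for all $t\le T$. Since $\theta_T\in\mathcal C_T$, we have $\mathsf R(\theta_T)\le\alpha+2n\rho_T\le\alpha+\eta/2$. The failure event of Claim 3.3 adds at most $n2^{-T}\le\eta/8$ to the expectation. $\square$

**Note.** If the losses are $\Delta$-strongly convex on $\mathcal C$, then (3) applies with $q=0$ and $h=\sqrt{2\alpha/(n\Delta)}$. Part 2 gives excess risk $\tilde O(\phi(p)^2/(n\Delta\epsilon^2))+\eta$. So the strongly convex rates of [BST14] are also recovered up to logarithms, without knowledge of $\Delta$.

## 4 Lower Bounds on Excess Risk

To plant a hard instance near $\mathcal D$, we must first free some records. Simply deleting them could move the near-optimal set. The next lemma avoids this.

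**Lemma 4.1.** *If $1\le N\le n/4$, there is a data set $\mathcal D^-$ of $n-N$ records, containing $n-4N$ records of $\mathcal D$, such that $K_\alpha(\mathcal D^-)\supseteq K_\alpha(\mathcal D)$ for all $\alpha$.*

*Proof.* Let $\theta^*$ be a minimizer for $\mathcal D$. Choose subgradients $g_i\in\partial\ell_i(\theta^*)$ whose mean $\bar g$ satisfies $\langle\bar g,\theta-\theta^*\rangle\ge0$ on $\mathcal C$. For a uniformly random set $I$ of $4N$ indices, the vector $v=\sum_{i\in I}(g_i-\bar g)$ has $\mathbb E\|v\|^2\le4N$. Fix an $I$ with $\|v\|\le2\sqrt N$. Replace its records by $3N$ copies of the linear loss $\langle v,\cdot\rangle/(3N)$.

The new objective has subgradient $(n-4N)\bar g$ at $\theta^*$, so $\theta^*$ remains optimal. For $\theta\in\mathcal C$,
$$\mathsf R(\theta;\mathcal D)-\mathsf R(\theta;\mathcal D^-)=\sum_{i\in I}\bigl(\ell_i(\theta)-\ell_i(\theta^*)\bigr)-\langle v,\theta-\theta^*\rangle\ge4N\langle\bar g,\theta-\theta^*\rangle\ge0.\qquad\square$$

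### 4.1 Lower Bounds for Pure Privacy

We start with the standard packing argument [HT10].

**Lemma 4.2.** *Let $U$ be a set of $M\ge2$ points at pairwise distance at least $r$. Let the data sets $\mathcal D_u$, $u\in U$, differ pairwise in at most $N\le\frac{\ln M}{2\epsilon}+2$ records. Then every $(\epsilon,0)$-private $\mathcal A$ has $\mathbb E\|\mathcal A(\mathcal D_u)-u\|\ge r/24$ for some $u$.*

*Proof.* Let $s=\min_u\Pr[\|\mathcal A(\mathcal D_u)-u\|<r/2]$. The balls involved are disjoint, so group privacy gives $1\ge s(1+(M-1)e^{-N\epsilon})$. Now $(M-1)e^{-N\epsilon}\ge\sqrt M/(2e^2)\ge1/11$, so $s\le11/12$. $\square$

**Theorem 4.3 (Lower bound for $\epsilon$-differentially private algorithms).** *Let $\delta=0$ and $4p/\epsilon\le k\le n$. There is a universal constant $C_1$ such that, for $\alpha>0$, the condition $\Phi(K_\alpha(\mathcal D))\ge C_1\epsilon\alpha$ implies $\mathsf{Opt}_k(\mathcal D)\ge\alpha$.*

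*Proof.* Let $M(r)$ be the largest size of an $r$-separated subset of $K=K_\alpha(\mathcal D)$. Put $E=\sup_rr\min\{p,\ln M(r)\}$ and $r_0=2E/p$.

For $r\ge r_0$ we have $\ln M(r)\le E/r$. For $r<r_0$, comparing volumes gives $M(r)\le M(r_0)(3r_0/r)^p$. In both cases $\ln M(r)\le CE/r$. The set $K-K$ is covered by $M(s/2)^2$ balls of radius $s$. Dudley's entropy bound therefore gives $w_K(r)\le C\int_0^r\sqrt{E/s}\,ds$, and so $\Phi(K)\le CE$.

Choose $r$ such that $h=\min\{p,\ln M(r)\}$ satisfies $rh\ge E/2$. Let $N=\lceil h/(2\epsilon)\rceil\le p/\epsilon$, and take $\mathcal D^-$ from Lemma 4.1. For each $u$ in a largest $r$-separated subset of $K$, form $\mathcal D_u$ by adding $N$ copies of the loss $\|\theta-u\|$. Then $\mathsf R(\theta;\mathcal D_u)\ge N\|\theta-u\|-\alpha$. Lemma 4.2 gives $\mathsf{Opt}_k(\mathcal D)\ge E/(96\epsilon)-\alpha$, which is at least $\alpha$ for large $C_1$. $\square$

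Apply this theorem at privacy level $\epsilon_0=\epsilon/(C_1\kappa_0)$ and combine it with Theorem 3.2. Whenever $4p/\epsilon_0\le k\le n$, the expected risk of Algorithm 2 is at most $\eta$ plus the value of $\mathsf{Opt}_k(\mathcal D)$ for $\epsilon_0$-private algorithms.

**Note (size of the neighborhood).** For $\delta=0$, Theorem 1.1 fails if $k\le p/(6\epsilon)$. Take $\mathcal C=B(0,1/2)$ and a $\frac14$-separated subset of $2^p$ points $u$. Let $\mathcal D_u$ consist of $N=\lceil p\ln2/(2\epsilon)\rceil$ copies of $\|\theta-u\|$, padded with zero losses. Replacing $k\le N/2$ records leaves $u$ optimal, so $\mathsf{Opt}_k(\mathcal D_u)=0$. By Lemma 4.2, however, every private algorithm has risk $\Omega(p/\epsilon)$ on some $\mathcal D_u$.

### 4.2 Lower Bounds at the Same Privacy Level

Theorem 1.1 needs a lower bound even when $\Phi(K_\alpha)$ is somewhat smaller than $\epsilon\alpha$. We prove one for all $\delta$ in our range.

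Let $P$ range over $q\times p$ matrices with orthonormal rows. Let $b_q(K)$ be the largest radius of a $q$-dimensional ball contained in some $PK$. Let $v_q(K)$ be the largest *volume radius* of some $PK$, meaning the radius of a ball with the same $q$-dimensional volume. Put $\omega=\ln(ep)$ and
$$\mathsf B(K)=\max_{1\le q\le p}\phi(q)\,b_q(K),\qquad\mathsf V(K)=\max_{1\le q\le p}\phi(q)\,v_q(K).$$
The next two lemmas are proved in Appendices A and B.

**Lemma 4.4.** *Every compact convex $K$ satisfies $\Phi(K)\le C\omega^4\,\mathsf V(K)$ and $\mathsf V(K)\le C\omega\,\mathsf B(K)$.*

**Lemma 4.5.** *Let $\mathcal D_0$ have at most $n-\phi(p)/\epsilon$ records, and let $\alpha>0$. Every $(\epsilon,\delta)$-private algorithm has expected excess risk at least $c\,\mathsf B(K_\alpha(\mathcal D_0))/\epsilon-\alpha$ on some data set of $n$ records that contains $\mathcal D_0$.*

The bound in Lemma 4.5 may be negative. To make it positive, we tilt the objective so that the level falls quadratically while the size of the level set falls only linearly.

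**Lemma 4.6 (Tilting).** *Suppose $b_q(K_\alpha(\mathcal D_0))\ge b>0$ with $\alpha>0$, and let $0<\tau\le1$. Adding $\lceil2\alpha/b\rceil$ suitable linear records to $\mathcal D_0$ gives a data set $\mathcal D_1$ with $v_q(K_{\tau^2\alpha}(\mathcal D_1))\ge\tau b/12$.*

*Proof.* Let $PK_\alpha(\mathcal D_0)\supseteq B(o,b)$, and define the convex function
$$F(y)=\min\{\mathsf R(\theta;\mathcal D_0):\theta\in\mathcal C,\ P\theta=o+y\}.$$
It takes values in $[0,\alpha]$ on $B(0,b)$. At almost every $y\in B(0,b/2)$ it is differentiable, with $\|\nabla F(y)\|\le2\alpha/b$. At these points, $\zeta(y)=y+\frac{b^2}\alpha\nabla F(y)$ lies in $B(0,5b/2)$.

Cover that ball by at most $(6/\tau)^q$ balls of radius $\tau b$. One of them has a preimage $Y$ under $\zeta$ of volume radius at least $\tau b/12$. Fix $y_0\in Y$. For $y\in Y$, convexity and the inequality $\langle x,x'\rangle\le\|x+x'\|^2/4$ give
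$$\begin{aligned}
F(y)-F(y_0)-\langle\nabla F(y_0),y-y_0\rangle&\le\langle\nabla F(y)-\nabla F(y_0),y-y_0\rangle\\
&\le\frac\alpha{4b^2}\|\zeta(y)-\zeta(y_0)\|^2\le\tau^2\alpha .
\end{aligned}$$
Add equal linear records that sum to $-\langle\nabla F(y_0),P\theta\rangle$. Since $y_0$ minimizes $F-\langle\nabla F(y_0),\cdot\rangle$, the display shows that $PK_{\tau^2\alpha}(\mathcal D_1)\supseteq o+Y$. $\square$

**Theorem 4.7 (Local lower bound).** *Let $\kappa\ge1$, $\alpha>0$ and $C\kappa\omega^5\phi(p)/\epsilon\le k\le n$. If $\kappa\,\Phi(K_\alpha(\mathcal D))\ge\epsilon\alpha$, then*
$$\mathsf{Opt}_k(\mathcal D)\ge\frac{c\,\alpha}{\kappa^2\omega^{12}}.$$

*Proof.* By Lemma 4.4 there is a $q$ for which $b=b_q(K_\alpha(\mathcal D))$ satisfies $\phi(q)b\ge\epsilon\alpha/\kappa'$, where $\kappa'=C\kappa\omega^5\ge1$. Apply Lemma 4.1 with $N=\lceil3\kappa'\phi(p)/\epsilon\rceil+1\le k/4$.

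Next apply Lemma 4.6 to $\mathcal D^-$. This adds at most $2\kappa'\phi(p)/\epsilon+1$ records, so $\mathcal D_1$ has at most $n-\phi(p)/\epsilon$ records. By Lemma 4.4 again,
$$\mathsf B(K_{\tau^2\alpha}(\mathcal D_1))\ge\frac{c\,\phi(q)\,\tau b}\omega\ge\frac{c\,\tau\epsilon\alpha}{\kappa'\omega}.$$
Every completion of $\mathcal D_1$ to $n$ records is within $4N\le k$ replacements of $\mathcal D$. So Lemma 4.5 gives, for a universal constant $c_1\in(0,1]$,
$$\mathsf{Opt}_k(\mathcal D)\ge\frac{c_1\tau\alpha}{\kappa'\omega}-\tau^2\alpha.$$
Take $\tau=c_1/(2\kappa'\omega)$. $\square$

**Proof of Theorem 1.1.** Privacy, running time and the first risk bound follow from Theorems 3.1 and 3.2. For the second bound, apply Theorem 4.7 with $\kappa=\kappa_0$. Its condition on $k$ holds because $\omega\le T$. Every $\alpha>\kappa_0^2\omega^{12}\,\mathsf{Opt}_k(\mathcal D)/c$ must then satisfy $\kappa_0\Phi(K_\alpha(\mathcal D))<\epsilon\alpha$. By Theorem 3.2, the expected risk is at most $\alpha+\eta$. Taking the infimum over such $\alpha$ completes the proof. $\square$

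## 5 Optimal Excess Risk for the Euclidean Median

In this section $\mathcal C=B(0,1/2)$, the losses are $\ell_i(\theta)=\|\theta-x_i\|$ with $x_i\in\mathcal C$, and $n\ge3p/\epsilon$. The lower bounds here use only median instances.

**Theorem 5.1.** *The minimax excess risk of the Euclidean median under $(\epsilon,0)$-differential privacy is*
$$\tilde\Theta\Bigl(\frac1\epsilon+\frac{p^2}{n\epsilon^2}\Bigr),$$
*and Algorithm 2 with $\eta=1$ attains it.*

*Proof.* **Upper bound.** Let $\theta^*$ be a minimizer. Choose $g_i\in\partial\ell_i(\theta^*)$ with $\langle\sum_ig_i,\theta-\theta^*\rangle\ge0$ on $\mathcal C$. Write $v=\theta-\theta^*$. Either $x_i=\theta^*$, or $g_i$ is the unit vector along $\theta^*-x_i$. In both cases, since $\|\theta-x_i\|\le1$,
$$\begin{aligned}
\ell_i(\theta)-\ell_i(\theta^*)-\langle g_i,v\rangle&=\|\theta-x_i\|-\langle g_i,\theta-x_i\rangle\\
&\ge\tfrac12\bigl(\|\theta-x_i\|^2-\langle g_i,\theta-x_i\rangle^2\bigr)=\tfrac12\bigl(\|v\|^2-\langle g_i,v\rangle^2\bigr).
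\end{aligned}$$
Thus $\mathsf R(\theta)\ge\frac12v^\top(nI-\sum_ig_ig_i^\top)v$. The matrix $\sum_ig_ig_i^\top$ has trace at most $n$, so at most one of its eigenvalues exceeds $n/2$. Hence $K_\alpha$ lies within distance $2\sqrt{\alpha/n}$ of a line. By (3), Theorem 3.2 applies with $\alpha=4\kappa_0/\epsilon+256\kappa_0^2p^2/(n\epsilon^2)$.

**Lower bound.** For $\|u\|\le1/4$ and $N\equiv n\pmod2$, let $\mathcal D_u$ contain $N$ copies of $u$ and $(n-N)/2$ copies of each of $\pm e_1/2$. Let $h$ be the distance from $u$ to the first axis. The function $\|\theta-e_1/2\|+\|\theta+e_1/2\|$ is at least $1$ everywhere, and at most $1+4h^2$ at $u$. Therefore
$$\mathsf R(\theta;\mathcal D_u)\ge N\|\theta-u\|-2nh^2.\tag{7}$$
We apply Lemma 4.2 twice, each time with $N\in[\frac{\ln M}{2\epsilon},\frac{\ln M}{2\epsilon}+2]$ of the right parity. The two points $\pm e_1/4$ give risk $\Omega(1/\epsilon)$. An $r/2$-separated set of $2^p$ points in $B(0,r)$ gives risk at least $Nr/48-2nr^2$. At $r=N/(192n)$ this is $\Omega(p^2/(n\epsilon^2))$. $\square$

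### 5.1 Isotropic Noise Does Not Yield Instance-Optimal Algorithms

Call an algorithm a *noise-addition method* if it sees the data only through adaptively chosen answers $f_i(\mathcal D)+W_i\in\mathbb R^p$. Here each $f_i$ has Euclidean sensitivity at most $1$, and the fresh noise $W_i$ satisfies
$$\mathrm{KL}(W_i\,\|\,W_i+v)\le\epsilon_i^2\|v\|^2/p\quad\text{for all }v,\qquad\text{with }\sum_i\epsilon_i^2\le\epsilon^2.$$

For $p\ge2$, the usual pure-privacy noise, with density proportional to $e^{-\epsilon_i\|w\|}$, satisfies this condition. Its divergence is
$$\epsilon_i\,\mathbb E\bigl(\|W_i-v\|-\|W_i\|\bigr)\le\epsilon_i\|v\|^2\,\mathbb E\frac1{2\|W_i\|}=\frac{\epsilon_i^2\|v\|^2}{2(p-1)}.$$
So do coordinatewise Laplace noise and Gaussian noise of scale $\sqrt p/\epsilon_i$. The class includes output perturbation, full-batch noisy gradient and proximal steps, iterated localization as in [ALD21], and their adaptive combinations.

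**Proposition 5.2.** *For $p\ge9$, every noise-addition method has expected excess risk $\Omega(\sqrt p/\epsilon)$ on some median instance.*

*Proof.* Take the data sets $\mathcal D_{\pm e_1/4}$ above, with $N\in[\frac{\sqrt p}{3\epsilon},\frac{\sqrt p}\epsilon]$ of the right parity. By the chain rule, the two transcripts have divergence at most $N^2\epsilon^2/p\le1$. By Pinsker's inequality, their total variation distance is at most $1/\sqrt2$. On one of the two data sets, the output is therefore at distance at least $1/4$ from $u$ with constant probability. Now apply (7) with $h=0$. $\square$

For $n\ge p^2/\epsilon$, the guarantee of [BST14] for the median is $O(p/\epsilon)$, and noise addition cannot improve on $\sqrt p/\epsilon$. Algorithm 2 achieves $\tilde O(1/\epsilon)$.

## Appendix A. Proof of Lemma 4.4

We may assume that $K$ is not a point.

**First inequality.** We use the Milman–Pisier theorem [MP87], in the form of [Mil15, Theorem 1.5 and (2.8)]. Every origin-symmetric convex body $M\subset\mathbb R^p$ satisfies
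$$\mathbb E\sup_{v\in M}\langle\gamma,v\rangle\le C\sum_{q=1}^p\frac{\ln(1+q)}{\sqrt q}\,v_q(M).$$
Apply it to $M=(K-K)\cap B(0,r)$, within its linear span. For some $q$ we get $w_K(r)\le C\omega^2\sqrt q\,v_q(M)$.

Put $x=v_q(M)/r\le1$. The Rogers–Shephard inequality states that $\operatorname{vol}(S-S)\le4^q\operatorname{vol}(S)$ for compact convex $S\subset\mathbb R^q$. Hence $rx\le4v_q(K)$. By (1),
$$r\,\phi\bigl(w_K(r)^2/r^2\bigr)\le C\omega^4\,r\,\phi(qx^2)\le C\omega^4\,rx\,\phi(q)\le C\omega^4\,\mathsf V(K).$$

**Second inequality.** We adapt the classical volume-ratio argument of Szarek. Let $q$ and $P$ attain $\mathsf V(K)$, and write $v=v_q(K)$ and $S=PK$. We have $\operatorname{diam}K=2v_1(K)\le2\mathsf V(K)\le2qv$.

Let $q'=\lfloor q/\ln(33q)\rfloor$. If $q'=0$, then $q\le5$, and the claim follows from $v\le\operatorname{diam}K=2b_1(K)$. So assume $q'\ge1$.

By the Blaschke–Santaló inequality, we can translate $S$ so that the origin is in its interior and its polar has volume radius at most $1/v$. In terms of the support function $h_S$ and a uniform unit vector $\xi$, this says $\mathbb E\,h_S(\xi)^{-q}\le v^{-q}$. Hence $\Pr[h_S(\xi)<v/4]\le4^{-q}$.

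The unit sphere of a $q'$-dimensional subspace has a $\frac1{16q}$-net of size at most $(33q)^{q'}\le e^q<4^q$. By a union bound, some rotation of this subspace has $h_S\ge v/4$ on the whole net. Since $h_S$ is $2qv$-Lipschitz, $h_S\ge v/8$ on the unit sphere of the rotated subspace. The projection of $S$ onto it therefore contains a ball of radius $v/8$.

Thus $b_{q'}(K)\ge v/8$. Finally, $\phi(q')\ge\phi(q)/(2\ln(33q))$ by (1). $\square$

## Appendix B. Proof of Lemma 4.5

We use the fingerprinting method [BUV14] in the form of [BSU17], with records replicated as in [SU16].

Choose $q$, $P$, $o$ and $b$ with $PK_\alpha(\mathcal D_0)\supseteq B(o,b)$ and $\phi(q)b=\mathsf B(K_\alpha(\mathcal D_0))$. We may assume $b>0$. If $q<2304$, project further to $q=1$, which loses only a constant factor.

**The instance.** Let $U=\frac b{\sqrt q}[-1,1]^q$. For $x\in\{\pm1\}^q$, define the convex $1$-Lipschitz loss
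$$\ell_x(\theta)=\tfrac12\operatorname{dist}(P\theta-o,U)-\tfrac1{2\sqrt q}\langle x,P\theta-o\rangle.$$
Draw $\nu$ uniformly from $[-1,1]^q$. Given $\nu$, draw $x_1,\dots,x_m\in\{\pm1\}^q$ independently, each with independent coordinates and mean $\nu$. Let $\bar x$ be their average. Add $g$ copies of each $\ell_{x_i}$ to $\mathcal D_0$, and pad with zero losses. We will choose $m$ and $g$ so that $N=mg$ lies between $c\phi(q)/\epsilon$ and $\phi(q)/\epsilon$.

Given the algorithm's output $\theta$, write the projection of $P\theta-o$ onto $U$ as $\frac b{\sqrt q}f$, where $f\in[-1,1]^q$. Since $\|\bar x\|\le\sqrt q$, the added losses sum to at least $-\frac{Nb}{2q}\langle\bar x,f\rangle$ at $\theta$. At a point of $K_\alpha(\mathcal D_0)$ that maps to the best vertex of $U$, they sum to $-\frac{Nb}{2q}\|\bar x\|_1$. The excess risk is therefore at least
$$\frac{Nb}{2q}\bigl(\|\bar x\|_1-\langle\bar x,f\rangle\bigr)-\alpha .$$
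It suffices to prove
$$\mathbb E\bigl[\|\bar x\|_1-\langle\bar x,f\rangle\bigr]\ge q/4.\tag{8}$$
We use group privacy in the following form: changing $g$ records takes an event of probability $\pi$ to one of probability at most $e^{g\epsilon}(\pi+\delta/\epsilon)$.

**The case $q=1$.** Take $m=1$ and $g=\lfloor1/\epsilon\rfloor$. The outputs for $x_1=1$ and $x_1=-1$ are within total variation distance $1-1/e+\delta/\epsilon\le3/4$. So $\mathbb E[x_1f]\le3/4$, which gives (8).

**The case $q\ge2304$.** Take
$$s=\min\{q/288,\ \ln(\epsilon/\delta)\},\qquad m=\bigl\lfloor\sqrt{q/(288s)}\bigr\rfloor,\qquad g=\lfloor s/(2\epsilon)\rfloor.$$
Then $s\ge2$ and $m,g\ge1$. Since $\frac12\ln(1/\delta)\le\ln(\epsilon/\delta)\le\ln(1/\delta)$, the product $N$ lies in the required range.

Suppose (8) fails. Since $\mathbb E\|\bar x\|_1\ge\mathbb E\|\nu\|_1=q/2$, we have $\mathbb E\langle\bar x,f\rangle\ge q/4$. Put $Z_i=\langle f,x_i-\nu\rangle$. Differentiating the likelihood in coordinate $l$ gives
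$$\mathbb E\Bigl[f_l\sum_i(x_{il}-\nu_l)\Bigm|\nu\Bigr]=(1-\nu_l^2)\,\frac{\partial}{\partial\nu_l}\mathbb E[f_l\mid\nu].$$
Integrate by parts in $\nu_l$, sum over $l$, and use $\mathbb E[\nu\mid x_1,\dots,x_m]=\frac m{m+2}\bar x$. This gives
$$\sum_i\mathbb EZ_i=2\,\mathbb E\langle\nu,f\rangle=\frac{2m}{m+2}\,\mathbb E\langle\bar x,f\rangle\ge\frac q6.$$
Some $i$ has $\mathbb EZ_i\ge q/(6m)$. Since $Z_i\le2q$, it follows that $\Pr[Z_i\ge q/(12m)]\ge1/(24m)$.

Now run the algorithm with the $g$ copies of $x_i$ replaced by copies of a fresh sample, obtaining $f'$. Given $\nu$, the vector $f'$ is independent of $x_i$. Hoeffding's inequality gives
$$\Pr\bigl[\langle f',x_i-\nu\rangle\ge q/(12m)\bigr]\le e^{-q/(288m^2)}\le e^{-s}.$$
By group privacy, $1/(24m)\le e^{g\epsilon}(e^{-s}+\delta/\epsilon)\le2e^{-s/2}$. In other words, $e^s\le2304m^2$.

If $s=q/288$, then $m=1$ and $e^s\ge e^8>2304$. Otherwise $e^s=\epsilon/\delta\ge10p>8q/s\ge2304m^2$. Both cases are contradictions, so (8) holds. $\square$
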